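# Linear Pricing with Vanishing Deadweight Loss in Random Markets with Diffuse Non-convexities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Milgrom and Watt showed that a markup between sellers' and buyers' prices can support a feasible allocation in a non-convex market, without rationing or subsidy, at a deadweight loss that stays bounded as the market grows. We give conditions under which the loss can be made to vanish, and we find the rate. Traders are drawn independently, expected demand and supply are Lipschitz and strongly monotone near a positive clearing price, and a positive share of one side places lumpy orders whose bundles have a density. With $N$ buyers, proportionally many sellers, a fixed number $L$ of goods and $m\le L$ markups, our mechanism has expected loss $O(N^{-m/(2L+m)})$. It never runs a deficit and, with probability tending to one, rations no one. The rate is $N^{-1/(2L+1)}$ for a single markup and $N^{-1/3}$ for one markup per good. If menus are also finite and near-ties are rare, no selection of equilibria with $m$ markups has a better rate. For $m\ge2$, exact budget balance then costs one markup: the optimal rate in probability has $m-1$ in place of $m$.

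**Keywords:** Approximate efficiency, Budget balance, Large markets, Market design, Markups, Non-convexity

**JEL Codes:** C62, D44, D47, D50, D61.

## 1 Introduction

Many exchanges post one price per good even though their participants trade in lumps. A generator runs or stays off, and a block order is filled or rejected. Such markets may have no competitive equilibrium. Milgrom and Watt (2021, 2025) proposed that buyers pay a small percentage markup over the prices received by sellers. Every trader then gets a bundle it would choose at its own prices, some output is discarded, and the markup pays for that output. Their main efficiency result (2021, Theorem 2) bounds the deadweight loss by a constant, so that the relative inefficiency is $O(1/N)$ in a market with $N$ buyers.

That constant includes the cost of a leftover lump of output. We ask whether a large market must bear this cost if it is to keep linear prices and avoid rationing. When lump sizes are dispersed, it need not. Each choice of markup leaves a different remainder, and a large market offers many markups that distort trade very little. The operator can look among them for one at which supply and demand almost coincide.

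We study independently drawn traders whose expected demand and supply are locally Lipschitz and strongly monotone. One side must include a positive share of traders with continuously distributed lumps. Preferences and technologies are otherwise arbitrary within fixed bounds, and every trader may be non-convex. The $L$ goods are divided into $m$ categories, each with its own markup. Thus $m=1$ is the pricing rule of Milgrom and Watt, while $m=L$ gives the two sides unrelated price vectors.

Theorem 1 shows that a mechanism which searches over markups, and uses no knowledge of the type distributions, achieves

$$
\text{expected deadweight loss}=O\big(N^{-m/(2L+m)}\big).
$$

A single markup is therefore enough to make the loss vanish. With one markup per good the loss is $O(N^{-1/3})$ and the relative inefficiency is $O(N^{-4/3})$, for every fixed $L$. The mechanism never needs a subsidy. It rations no one, apart from an event of probability $O(N^{-3})$ on which it closes the market.

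Theorem 2 shows that the exponent is optimal in *every* economy of this class in which menus are finite and near-ties are rare. Theorem 3 shows that the gain from misreporting vanishes with high probability. Theorem 4, under the conditions of Theorem 2, finds the optimal rate in probability when $m\ge2$ and the budget must balance exactly. It also shows that a single markup of order $1/N$, the size used by Milgrom and Watt, cannot make the loss vanish.

The improvement has three costs. First, our assumptions are stronger than those of the constant bound, although Proposition 3 shows that some strengthening is necessary. Second, our markups shrink more slowly than $1/N$, so our incentive bound is weaker than the best one of Milgrom and Watt. Third, the search takes polynomial time only for fixed $L$.

### 1.1 An example

We borrow the one-good market of Milgrom and Watt (2021, Section 1.1). A producer makes whole units at a cost of 0.50 each. Six buyers have per-unit values above this cost, namely 0.97, 0.90, 0.85, 0.79, 0.65 and 0.63. They place all-or-nothing orders for 0.28, 0.65, 0.50, 0.50, 0.75 and 0.50 units. Table 1 lists three outcomes in which the producer is paid 0.50 per unit, no one is rationed and there is no deficit.

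| Buyers' price | Orders filled | Demand | Output | Waste | Surplus |
|---|---|---|---|---|---|
| 0.63 | 6 | 3.18 | 4 | 0.82 | 0.479 |
| 0.64 | 5 | 2.68 | 3 | 0.32 | 0.664 |
| 0.70 | 4 | 1.93 | 2 | 0.07 | 0.677 |

*Table 1: Three markups in one market*

The first row is the outcome described by Milgrom and Watt. The third turns away two buyers who value the good above cost, yet it has the most surplus of the three because it wastes so little. In a large market the buyers turned away are almost indifferent, so the operator can afford to try many more rows.

### 1.2 Related literature

Constant bounds on the effect of non-convexity go back to Starr (1969) and Aubin and Ekeland (1976). Milgrom and Watt (2021, 2025) turned such bounds into a feasible mechanism, which Ahunbay, Bichler, Dobos and Knörr (2023) adapted to electricity markets. To our knowledge, $O(1)$ is the best previous bound on the loss of a markup mechanism without rationing when both sides have general non-convexities. Milgrom and Watt (2021, Theorem 4) obtain a loss of $O(N^{-1+\varepsilon})$ when all buyers are convex and may be rationed. We take from their work the markup rule and the welfare accounting of Section 3. The use of strong monotonicity to control prices and incentives is due to Watt (2021).

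Giving up marginal trades by means of a spread is familiar from McAfee (1992). Bichler, Fux and Goeree (2018) maximize surplus over pairs of price vectors, and Milgrom and Watt (2021, Section 4.5) discuss a markup version of that rule. Both rules allow rationing. Hübner (2026) shows that Walrasian equilibria are likely to exist in random markets where most traders are convex. We require no convex traders.

The closest mathematical work concerns random integer programs. Lueker (1982), Dyer and Frieze (1989) and Borst, Dadush and Mikulincer (2023) prove integrality gaps of $O(\log^2N/N)$, and the idea of using nearly marginal items to remove slack comes from that literature. Those arguments flip a freely chosen subset of the marginal items, which in a market amounts to rationing. We may use only the polynomially many patterns that prices induce, and this changes the rate. Our use of characteristic functions is in the spirit of Kuperberg, Lovett and Peled (2017), Hoberg and Rothvoss (2019) and Franks and Saks (2020).

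### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{Ball}(p,r)$ for a closed ball, $\mathbf 1$ for a vector of ones and $x\circ y$ for the coordinatewise product. Cubes are axis-parallel. One measure *dominates* another if it gives at least as much mass to every measurable set. The subdifferential of a convex function $f$ is $\partial f$.

The letters $c,C$ denote positive constants that may change from line to line. They depend on the primitives of the model and the fixed parameters of the mechanism, but not on $N$. All estimates are for sufficiently large $N$. Finally,

$$\gamma_m=\frac{m}{2L+m}.$$

## 2 Model and preliminaries

### 2.1 Model

There are $L$ goods and money. The set $B$ contains $N$ **buyers** and the set $F$ contains $\lceil\phi N\rceil$ **sellers**, where $\phi>0$ is fixed.

The **type** of agent $i$ consists of a compact set $X_i\ni0$ of net supply vectors and a continuous function $w_i:X_i\to\mathbb R$ with $w_i(0)=0$. For a seller, $X_i\subseteq\mathbb R^L_+$ and $-w_i$ is its cost. For a buyer, $X_i\subseteq-\mathbb R^L_+$ and $w_i(z)$ is its value for the bundle $-z$. All types satisfy $\|z\|\le R$ and $|w_i(z)|\le R$ on $X_i$, for a fixed $R$.

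At prices $p$, the trade $z$ gives payoff $p\cdot z+w_i(z)$. The **indirect payoff**

$$\pi_i(p)=\max_{z\in X_i}\{p\cdot z+w_i(z)\}$$

is nonnegative, convex and $R$-Lipschitz. A maximizer is a **best response**, and every best response lies in $\partial\pi_i(p)$. For a set $I$ of agents, let $\pi_I=\sum_{i\in I}\pi_i$.

An **allocation** $\omega=(z_i)$ has excess supply $Z=\sum_iz_i$, demand $D=-\sum_{i\in B}z_i$ and **surplus** $\mathcal S(\omega)=\sum_iw_i(z_i)$. It is **feasible** if $Z\ge0$. Let $\mathcal S^*$ be the largest feasible surplus. The **deadweight loss** of $\omega$ is $\mathcal S^*-\mathcal S(\omega)$. The **relative inefficiency** is this loss divided by $\mathcal S^*$, taken to be zero if $\mathcal S^*=0$. As in Milgrom and Watt (2021), money kept by the operator is a transfer and not a loss.

### 2.2 Random economies

Types are independent, with one fixed distribution for buyers and another for sellers. Let $\bar\pi_B$ and $\bar\pi_F$ be the expected indirect payoffs of one buyer and one seller. Their gradients are minus expected demand and expected supply.

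**Assumption 1** (Regular limit economy). *There is an open ball $U$, with center $p^*$ and closure in $\mathbb R^L_{++}$, on which $\bar\pi_B$ and $\bar\pi_F$ have Lipschitz gradients. Each of the two functions satisfies*
$$(p-p')\cdot(\nabla\bar\pi(p)-\nabla\bar\pi(p'))\ge c\|p-p'\|^2\qquad\text{for }p,p'\in U,$$
*and $\nabla\bar\pi_B(p^*)+\phi\nabla\bar\pi_F(p^*)=0$.*

This is a local form of the condition in Theorems 3(c) and 4 of Milgrom and Watt (2021). It implies that the best response $z_i(p)$ at any fixed $p\in U$ is almost surely unique (Lemma 1).

**Assumption 2** (Diffuse lumps). *There are $\kappa,\kappa'>0$ such that one side of the market, called the diffuse side, has the following properties.*

*(a) For all distinct $p,p'\in U$, the law of $z_i(p)-z_i(p')$ dominates $\kappa\|p-p'\|$ times the uniform distribution on some cube of side $\kappa'$.*

*(b) The type distribution is a mixture with a component of weight $\kappa$ under which the agent has the same unique best response at every $p\in U$, and this response is uniformly distributed on a cube.*

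The next assumption is used only in Theorems 2 and 4. Call an agent **unsettled** on a set of prices unless it has the same unique best response throughout that set.

**Assumption 3** (Finite menus and rare near-ties). *For some $K$, every $X_i$ has at most $K$ elements, and each agent is unsettled on any given ball of radius $r$ in $U$ with probability at most $Kr$.*

Any positive share of all-or-nothing traders with dispersed orders is enough for Assumption 2.

**Proposition 1.** *Let Assumption 1 hold. Suppose that one side's type distribution dominates a positive multiple of a distribution under which $X_i=\{0,z\}$ and $(z,w_i(z))$ is uniform on a neighborhood of some point $(z_0,-p^*\cdot z_0)$. Then Assumption 2 holds after $U$ is shrunk.*

*Proof.* Let $w_0=-p^*\cdot z_0$. We may take the neighborhood to be $Q\times[w_0-s,w_0+s]$, where $Q$ is a cube with center $z_0$ and half-side $r$. Shrink $Q$ and $U$ so that $|p\cdot z+w_0|\le s/2$ on $U\times Q$. Agents with $w_i(z)>w_0+s/2$ trade at every $p\in U$, which gives (b).

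For (a), let $e=(p-p')/\|p-p'\|$. One of the points $z_0\pm re/2$ has inner product with $e$ of absolute value at least $r/2$. The cube of half-side $r/(4\sqrt L)$ around that point lies in $Q$, and on it $e\cdot z$ has constant sign and absolute value at least $r/4$. Given $z$ in this cube, the agent trades at exactly one of $p,p'$ with probability at least $r\|p-p'\|/(8s)$. The change in its trade is then $z$ multiplied by that constant sign. □

For example, let all traders be all-or-nothing, with bundles $x$ uniform on $[1,2]^L$ and values or costs independently uniform on $[0,1]$. Put $\Lambda=\mathbb E[xx^\top]$. For positive $p$ with $2\,\mathbf 1\cdot p<1$, expected demand is $\mathbb E[x]-\Lambda p$ and expected supply is $\Lambda p$. If $\phi>1/3$, the clearing price $p^*=18\cdot\mathbf 1/((1+\phi)(27L+1))$ lies in this region, and Assumptions 1–3 all hold.

## 3 Markups, waste and inefficiency

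Fix a partition of the goods into $m$ nonempty categories, and let $M$ be its $L\times m$ incidence matrix.

**Definition 3.1.** An **$m$-markup equilibrium** consists of seller prices $p\in\mathbb R^L_+$, markups $\alpha\in\mathbb R^m$, buyer prices $q=(\mathbf 1+M\alpha)\circ p\in\mathbb R^L_+$ and a feasible allocation in which every seller best responds to $p$ and every buyer best responds to $q$. Its **budget surplus** is

$$\mathcal B=(q-p)\cdot D-p\cdot Z.$$

These outcomes are individually rational and ration no one. We leave budget balance out of the definition so that our lower bound also covers subsidized markets.

Let $\mathcal R_i(p,z)=\pi_i(p)-p\cdot z-w_i(z)\ge0$ be the payoff that $i$ forgoes by trading $z$ at prices $p$. The following identity underlies the Bound-Form First Welfare Theorem of Milgrom and Watt.

**Proposition 2.** *For every $p\in\mathbb R^L_+$ and every allocation $\omega$,*

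$$\sum_i\pi_i(p)-\mathcal S(\omega)=\sum_i\mathcal R_i(p,z_i)+p\cdot Z. \tag{1}$$

*In particular $\mathcal S^*\le\sum_i\pi_i(p)$, so the right side of (1) bounds the deadweight loss of a feasible $\omega$.*

*Proof.* Sum the definition of $\mathcal R_i$ over agents. At an efficient allocation, both terms on the right are nonnegative. □

The waste term $p\cdot Z$ cannot always be made small.

**Proposition 3.** *There is a one-good economy satisfying Assumptions 1 and 3 in which, with probability at least $1/2-o(1)$, every markup equilibrium has deadweight loss at least $1/8$.*

*Proof.* Let $\phi=2/3$. Each seller can make one unit at a cost uniform on $[1/2,5/2]$. With probability $1/2$ a buyer wants one unit, with value uniform on $[1,3]$. Otherwise it wants half a unit, with value $7/4$. Assumptions 1 and 3 hold with $p^*=2$.

The imbalance at price 2 is $O(\sqrt N)$ in probability. Dropping buyers if necessary shows that $\sum_i\pi_i(2)-\mathcal S^*$ is also $O(\sqrt N)$ in probability. By (1) and the law of large numbers, with probability $1-o(1)$ a feasible allocation loses at least $cN$ if it serves no one-unit buyer or uses no seller with cost above $15/8$.

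Any other equilibrium has $q\le3$, so it serves every half-unit buyer. With probability $1/2$ the number of these buyers is odd, and then at least half a unit is wasted. Removing one of them, together with an active seller whose cost exceeds $15/8$, preserves feasibility and raises surplus by more than $1/8$. □

These economies have bounded non-convexities, bounded clearing prices and gains from trade of order $N$. Those conditions, on which the constant bound rests, therefore cannot yield a vanishing loss.

## 4 Vanishing losses: the markup search mechanism

### 4.1 An asymptotically efficient pricing mechanism

We begin with the intuition for the rate. A price change of order $1/N$ typically alters the choices of a bounded number of agents. Markups of size up to $k/N$ therefore offer about $k^m$ different ways to bring the market within a few lumps of clearing. If the remainders behaved like independent draws in $\mathbb R^L$, the smallest nonnegative one would have size about $k^{-m/L}$. Meanwhile such a markup displaces about $k$ agents, each with at most about $k/N$ at stake. The loss should be about

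$$\frac{k^2}{N}+k^{-m/L},$$

and its minimum over $k$ is of order $N^{-\gamma_m}$.

The remainders are not independent, since all $k^m$ of them are generated by about $k$ marginal agents. The main step of the proof, Lemma 4, shows that their fine-scale positions are nevertheless uncorrelated enough for this count to be right.

**Definition 4.1** (Markup search mechanism). Fix $\eta\in(0,\gamma_m/2)$ and let $\bar\alpha=N^{-(1+\gamma_m)/2+\eta}$. For each pair

$$p\in N^{-1}\mathbb Z^L\cap(0,\log N]^L,\qquad \alpha\in N^{-1}\mathbb Z^m\cap[0,\bar\alpha]^m,$$

assign every agent a reported best response to its side's prices, using a fixed tie-breaking rule. Call the result a **candidate** if $Z\ge0$ and $\mathcal B\ge0$. Implement a candidate with the greatest reported surplus. If there is none, there is no trade.

The mechanism is feasible, individually rational and weakly budget-balanced at every profile of reports. Theorem 1, proved in Appendix B.1, concerns its efficiency under truthful reporting.

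**Theorem 1.** *Under Assumptions 1 and 2, the markup search mechanism implements an $m$-markup equilibrium with probability $1-O(N^{-3})$. Its expected deadweight loss is $O(N^{-\gamma_m})$ and its expected relative inefficiency is $O(N^{-1-\gamma_m})$.*

*Remark.* Theorems 1 and 3 remain true if the operator adds finitely many other equilibria of the reported economy, with $\mathcal B\ge0$ and $\alpha\in[0,\bar\alpha]^m$, to the candidates. It may add the outcome of the Milgrom–Watt mechanism whenever that mechanism's markup is at most $\bar\alpha$. Their markup is $O(1/N)$ under their assumptions (2021, Lemma 1), so the enlarged mechanism also keeps their $O(1)$ guarantee on the deterministic sequences they study.

### 4.2 Optimality of the rate

The next result, proved in Appendix B.2, allows all real prices and markups, all ways of breaking ties, and any subsidy.

**Theorem 2.** *Let Assumptions 1–3 hold. For each $\delta>0$ there is $c_\delta>0$ such that, for all large $N$, with probability at least $1-\delta$ every $m$-markup equilibrium has deadweight loss at least $c_\delta N^{-\gamma_m}$. Hence any rule that selects an $m$-markup equilibrium or no trade has expected loss $\Omega(N^{-\gamma_m})$.*

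Under Assumptions 1–3, the optimal expected loss is therefore $\Theta(N^{-\gamma_m})$. The exponent depends on the number of categories but not on how goods are assigned to them.

### 4.3 Incentives

A misreport may change which candidate is selected. However, all candidates have nearly the same prices, and an agent who is not rationed can gain only through prices. The following is proved in Appendix B.3.

**Theorem 3.** *Under Assumptions 1 and 2, with probability at least $1-N^{-3}$, no agent in the markup search mechanism can gain more than $C\bar\alpha$ by reporting another type when the others are truthful, even if it knows their types.*

For $m=L$ this bound is $O(N^{-2/3+\eta})$, compared with $O(N^{-1+\varepsilon})$ in Milgrom and Watt (2021, Theorem 3(c)).

### 4.4 Computational properties

The mechanism examines at most $(N\log N)^L(\sqrt N+1)^m$ pairs $(p,\alpha)$. Each pair requires one best response, and its value, from each agent. No joint allocation problem is solved, and for fixed $L$ the number of queries is polynomial in $N$. We make no claim of tractability when $L$ grows.

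## 5 Exact budget balance

The markup search mechanism may leave the operator with revenue, though never more than $RN\bar\alpha$. This can be returned in equal lump sums without affecting Theorems 1 and 3. An operator may prefer that the linear payments balance by themselves. With at least two categories, it can offset a markup in one by a markdown in another. This uses up one degree of freedom.

**Theorem 4.** *Let Assumptions 1–3 hold, and fix $\delta>0$ and $b\ge0$. There are $c',C'>0$ such that, for all large $N$, each of the following holds with probability at least $1-\delta$.*

*(a) If $m\ge2$, some $m$-markup equilibrium has $\mathcal B=0$ and deadweight loss at most $C'N^{-\gamma_{m-1}}$.*

*(b) If $m\ge1$, every $m$-markup equilibrium with $|\mathcal B|\le b$ has deadweight loss at least $c'N^{-\gamma_{m-1}}$.*

The proof is in Appendix B.4. In part (a) the traders keep the entire surplus, no one is rationed, and the loss still vanishes.

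Part (b) with $m=1$ explains why the markup must be larger than order $1/N$. An equilibrium with no deficit and a single markup $0\le\alpha\le C/N$ has $0\le\mathcal B\le\alpha\,q\cdot D\le CR$, because buyers pay no more than their values. Since $\gamma_0=0$, its loss is bounded away from zero in probability.

## A Price responses in large random economies

Assumptions 1 and 2 hold throughout both appendices. Let $V$ and $V'$ be the closed balls around $p^*$ with one half and one quarter of the radius of $U$. Split the diffuse side into two nearly equal halves by index. A **group** is $B$, $F$ or one of these halves, so each group has $\Theta(N)$ members.

**Lemma 1.** *For fixed $p\in U$, the best response $z_i(p)$ is almost surely unique and has mean $\nabla\bar\pi(p)$. For $p,p'\in V$ and small $r>0$,*

$$\mathbb E\operatorname{diam}\partial\pi_i(\mathrm{Ball}(p,r))\le Cr,\qquad \mathbb E\|z_i(p)-z_i(p')\|\le C\|p-p'\|.$$

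*Proof.* Let $e_1,\dots,e_L$ be the coordinate vectors, and put

$$G(t)=\sum_l\big[\pi_i(p+te_l)+\pi_i(p-te_l)-2\pi_i(p)\big]\ge0.$$

Assumption 1 gives $\mathbb EG(t)\le Ct^2$ for small $t$. By convexity, $G(t)/t$ bounds the sum of the gaps between the one-sided partial derivatives of $\pi_i$ at $p$. These gaps thus vanish almost surely, and $\pi_i$ is then differentiable at $p$. Bounded convergence gives the mean.

The function $f(x)=\pi_i(p+x)-\pi_i(p)-z_i(p)\cdot x$ is convex and nonnegative. With $t=2\sqrt L\,r$, the ball of radius $2r$ lies in the convex hull of the points $\pm te_l$, so $f\le G(t)$ on that ball. Any subgradient of $f$ at a point with $\|x\|\le r$ therefore has norm at most $G(t)/r$. This proves the first inequality. The second follows from it when $\|p-p'\|$ is small, and from $\|z_i\|\le R$ otherwise. □

Write $Z_I(p)=\sum_{i\in I}z_i(p)$. We use the Chernoff bounds in the following form: a sum $X$ of independent variables in $[0,b]$ satisfies $\Pr(X\ge2\mathbb EX+x)\le e^{-x/b}$ and $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/(8b)}$. For a group $I$, fixed distinct $p,p'\in V$ and $d=N\|p-p'\|$, they give

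$$\Pr\big(\|Z_I(p)-Z_I(p')\|>Cd+x\big)\le e^{-cx}, \tag{2}$$

$$\Pr\Big(\tfrac{p-p'}{\|p-p'\|}\cdot\big(Z_I(p)-Z_I(p')\big)<cd\Big)\le e^{-cd}. \tag{3}$$

Here (2) uses Lemma 1. In (3), the summands are nonnegative because subgradients are monotone, and Assumption 1 bounds their mean from below.

Let $\sigma=\max_I\|Z_I(p^*)-\mathbb EZ_I(p^*)\|$, where the maximum is over groups.

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-N^{-3}$ on which $\sigma\le N^{2/3}$ and, for every group $I$, all $p,p'\in V$ and all $\zeta\in\partial\pi_I(p)$, $\zeta'\in\partial\pi_I(p')$,*

$$\|\zeta-\zeta'\|\le C\big(N\|p-p'\|+\log N\big), \tag{4}$$

$$(p-p')\cdot(\zeta-\zeta')\ge\|p-p'\|\big(cN\|p-p'\|-C\log N\big). \tag{5}$$

*For $T\ge1$, the event $\mathcal G_T=\mathcal G\cap\{\sigma\le T\sqrt N\}$ has probability at least $1-N^{-3}-Ce^{-cT^2}$.*

*Proof.* The claims about $\sigma$ follow from Hoeffding's inequality. Take a $1/N$-net of $V$ with $O(N^L)$ points. By Lemma 1, the Chernoff bounds and a union bound, the following hold for all groups outside an event of probability $N^{-4}$.

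- At each net point $\tilde p$, the diameters of the sets $\partial\pi_i(\mathrm{Ball}(\tilde p,1/N))$ sum to at most $C\log N$.
- The event in (2), with $x=C\log N$, occurs for no pair of net points.
- The event in (3) occurs for no pair of net points with $d\ge C\log N$.

Moving $p$ and $p'$ to their nearest net points gives (4). If $N\|p-p'\|$ exceeds a large multiple of $\log N$, this move changes the left side of (5) by at most $C\|p-p'\|\log N$, which gives (5). Otherwise the right side of (5) is nonpositive for a suitable $C$, and monotonicity suffices. □

We use two **tariffs**. Each partitions the agents into groups and assigns group $I$ a price vector $P_I(\theta)$, where $\theta=(p,\alpha)$.

- In the **markup tariff**, $\alpha\in\mathbb R^m$. Sellers face $p$ and buyers face $(\mathbf 1+M\alpha)\circ p$.
- In the **split tariff**, $\alpha=(\alpha',\alpha'')\in\mathbb R^{2L}$. The two halves of the diffuse side face $p$ and $(\mathbf 1+\alpha')\circ p$, and the other side faces $(\mathbf 1+\alpha'')\circ p$.

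The split tariff serves only to estimate $\mathcal S^*$ in Lemma 5. We restrict attention to $p\in V'$ and $\|\alpha\|\le a_0$, for a small constant $a_0$. Then all prices lie in $V$ and the map $\theta\mapsto(P_I(\theta))_I$ is bi-Lipschitz. Put $\mathcal Z(\theta)=\sum_I\partial\pi_I(P_I(\theta))$. For fixed $\theta$ this set is almost surely a single point $Z(\theta)$, the excess supply.

Let $\bar D=-\nabla\bar\pi_B(p^*)$. Every coordinate of $\bar D$ is positive, because expected demand is nonnegative and strictly decreasing in own price on $U$.

**Lemma 3.** *On $\mathcal G$, the following hold for both tariffs.*

*(a) Inequalities (4) and (5) hold for $\zeta\in\mathcal Z(p,\alpha)$ and $\zeta'\in\mathcal Z(p',\alpha)$. Points of $\mathcal Z(p,\alpha)$ and $\mathcal Z(p,0)$ differ by at most $C(N\|\alpha\|+\log N)$.*

*(b) If $\|\alpha\|_\infty\le N^{-1/2}$ and $\|\tau\|\le\sqrt N$, then $\tau\in\mathcal Z(p,\alpha)$ for some $p$ within $C(\sigma+\sqrt N)/N$ of $p^*$. In particular, $\sum_i\pi_i$ has a minimizer $\hat p$ in this ball.*

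*(c) There are constants $c_1,C_1$ such that, with $\ell=C_1\log N$ and any $\|\alpha\|_\infty\le N^{-1/2}$, at least $c_1\ell^L$ points $p\in N^{-1}\mathbb Z^L$ within $C(\sigma+\sqrt N)/N$ of $p^*$ satisfy $\mathcal Z(p,\alpha)\subseteq[0,\ell]^L$.*

*(d) If all buyers best respond to $q\in V$, then $\|D-N\bar D\|\le\sigma+C(N\|q-p^*\|+\log N)$.*

*(e) If $\omega$ consists of best responses at $\theta=(p,\alpha)$, then*
$$\sum_i\pi_i(p)-\mathcal S(\omega)\le C\big(N\|\alpha\|^2+\|\alpha\|\log N+\|Z\|\big).$$

*Proof.* (a) The upper bounds follow by summing (4) over groups. The vector $P_I(p,\alpha)-P_I(p',\alpha)$ differs from $p-p'$ by at most $a_0\|p-p'\|$. Replacing the first by the second in (5) costs at most $Ca_0\|p-p'\|(N\|p-p'\|+\log N)$, which is absorbed when $a_0$ is small.

(b) Since $\|\mathbb EZ(p^*,0)\|\le R$, part (a) shows that points of $\mathcal Z(p^*,\alpha)-\tau$ have norm at most $C(\sigma+\sqrt N)$. By (5), the correspondence $\mathcal Z(\cdot,\alpha)-\tau$ points strictly outward on the sphere around $p^*$ whose radius is a large multiple of $(\sigma+\sqrt N)/N$. It is upper hemicontinuous with nonempty compact convex values. By the standard consequence of Kakutani's theorem, it has a zero in the ball. For $\hat p$, take $\alpha=0$ and $\tau=0$.

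(c) Apply (b) with $\tau=(\ell/2)\mathbf 1$ to obtain $p_\alpha$. Choose $C_1\ge1$ large and $c$ small. By (a), whenever $N\|p-p_\alpha\|\le c\ell$, the set $\mathcal Z(p,\alpha)$ lies within $\ell/2$ of $\tau$. At least $c_1\ell^L$ grid points qualify.

(d) This follows from (4) and the definition of $\sigma$.

(e) Suppose $z_i$ is a best response to $P$ and $z_i'$ is a best response to $p$. Then $\mathcal R_i(p,z_i)\le(p-P)\cdot(z_i'-z_i)$. Sum within each group, and apply (4) and (1). □

Finally, call an agent **anchored** if its type comes from the component in Assumption 2(b). Let $H$ be the total trade of the anchored agents at prices in $U$. Let $\mathcal F$ be the sigma-field generated by their identities and the types of all other agents.

Let $\mathcal H\in\mathcal F$ be the event that the number of anchored agents is at least half its mean. Then $\Pr(\mathcal H)\ge1-e^{-cN}$. A sum of $n$ independent uniform variables on a fixed interval has density at most $C/\sqrt n$. Applying this to each coordinate shows that

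$$\text{on }\mathcal H,\text{ the density of }H\text{ given }\mathcal F\text{ is at most }CN^{-L/2}. \tag{6}$$

## B Proofs omitted from the main text

### B.1 Proof of Theorem 1

We first show that a large enough set of markups contains one at which the market almost clears. Let $\psi_s$ be $s^{-L}$ times the indicator of $[0,s]^L$. Let

$$W_T=N^{-1}\mathbb Z^L\cap\mathrm{Ball}(p^*,C_0T/\sqrt N),$$

where $C_0$ is large enough that on $\mathcal G_T$ the points in Lemma 3(c) belong to $W_T$.

**Lemma 4** (Near-exact clearing). *Fix either tariff. Let $A$ be a nonempty deterministic set of markups with $\|\alpha\|_\infty\le N^{-1/2}$, any two of which are at least $1/N$ apart. Let $0<\varepsilon\le(\log N)^{-6}$ and $1\le T\le N^{1/10}$. With probability at least*

$$1-\frac{CT^L}{|A|\varepsilon^L}-Ce^{-cT^2}-2N^{-3},$$

*the event $\mathcal G_T$ occurs and*

$$\sum_{\theta\in W_T\times A}\psi_\varepsilon(Z(\theta))\ge c_1|A|/4. \tag{7}$$

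*In that case some $\theta\in W_T\times A$ has $Z(\theta)\in[0,\varepsilon]^L$.*

*Proof.* Lemma 3(c) gives the analogue of (7) at the coarse scale $\ell$. We transfer it to scale $\varepsilon$ in three steps. Sums over $\theta$ range over $W_T\times A$.

**Step 1: removing low frequencies.** Let $J=3L+1$. Fix a smooth function $\chi$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,J-1$. Its Fourier transform satisfies $|1-\hat\chi(\xi)|\le C\min(1,\|\xi\|^J)$. Let $\rho=C_2\ell$, with $C_2\ge\sqrt L$ to be chosen, and let $\chi_\rho(x)=\rho^{-L}\chi(x/\rho)$. Define

$$g=\psi_\varepsilon-\psi_\ell,\qquad h=g-g*\chi_\rho,\qquad Y=\sum_\theta h(Z(\theta)).$$

The function $g$ has integral zero, has $L^1$ norm at most 2, and is supported in $\mathrm{Ball}(0,\sqrt L\ell)$. Hence $g*\chi_\rho$ vanishes outside $\mathrm{Ball}(0,2\rho)$, and

$$|g*\chi_\rho(x)|=\Big|\int g(y)\big[\chi_\rho(x-y)-\chi_\rho(x)\big]dy\Big|\le C\ell\rho^{-L-1}.$$

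Fix $\alpha$ and work on $\mathcal G_T$. By Lemma 3(a), any two prices with $\|Z(p,\alpha)\|\le2\rho$ are within $C\rho/N$ of each other. At most $C\rho^L$ points of $W_T$ have this property. Therefore

$$\sum_\theta|g*\chi_\rho(Z(\theta))|\le C|A|/C_2,$$

where $C$ does not depend on $C_2$. Fix $C_2$ so that the right side is at most $c_1|A|/2$. Lemma 3(c) gives $\sum_\theta\psi_\ell(Z(\theta))\ge c_1|A|$, and so on $\mathcal G_T$

$$\sum_\theta\psi_\varepsilon(Z(\theta))\ge Y+c_1|A|/2. \tag{8}$$

**Step 2: correlations between two price settings.** Let $\Gamma(x)=\int h(t+x)h(t)\,dt$. The function $h$ is the sum of $\psi_\varepsilon$ and a function bounded by $C$. It is supported in $\mathrm{Ball}(0,2\rho)$ and satisfies

$$\int|h|\le C,\qquad\int h^2\le C\varepsilon^{-L},\qquad|\hat h(\xi)|\le C\min\{1,(\rho\|\xi\|)^J\}.$$

It follows that $\Gamma$ is continuous, that $\hat\Gamma=|\hat h|^2$ is integrable, and that

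$$|\Gamma|\le C\varepsilon^{-L},\qquad|\Gamma(x)|\le C\ \text{ if }\|x\|>\sqrt L,\qquad\Gamma(x)=0\ \text{ if }\|x\|>4\rho. \tag{9}$$

Fix $\theta\ne\theta'$, and put $d=N\|\theta-\theta'\|\ge1$ and $\Delta=Z(\theta)-Z(\theta')$. We claim that

$$|\mathbb E\Gamma(\Delta)|\le C\varepsilon^{-L}e^{-cd}+C\min\{1,(\rho^2/d)^J\}. \tag{10}$$

Let $d_I=N\|P_I(\theta)-P_I(\theta')\|$. The tariff is bi-Lipschitz, so $\max_Id_I\ge c_2d$ for a constant $c_2>0$. Let $\lambda\in(0,c_2)$ be a small constant, fixed in the second case below.

*Case 1: some group $I$ on the diffuse side has $d_I\ge\lambda d$.* The characteristic function of the uniform distribution on a cube of side $\kappa'$ has modulus at most $1-c\min(\|\xi\|^2,1)$. By Assumption 2(a), the contribution to $\Delta$ of each member of $I$ has a characteristic function of modulus at most $1-c(d_I/N)\min(\|\xi\|^2,1)$. Independence gives

$$|\mathbb Ee^{\mathrm i\xi\cdot\Delta}|\le\exp\big(-cd\min(\|\xi\|^2,1)\big).$$

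By Fourier inversion,

$$|\mathbb E\Gamma(\Delta)|\le C\int|\hat h(\xi)|^2\exp\big(-cd\min(\|\xi\|^2,1)\big)\,d\xi.$$

By Plancherel's theorem, the region $\|\xi\|>1$ contributes at most $C\varepsilon^{-L}e^{-cd}$. The region $\|\xi\|\le1$ contributes at most $C$, and also at most

$$C\rho^{2J}\int\|\xi\|^{2J}e^{-cd\|\xi\|^2}d\xi\le C(\rho^2/d)^J.$$

This proves (10) in the first case.

*Case 2: every group on the diffuse side has $d_I<\lambda d$.* The one remaining group then has $d_I\ge c_2d$. By (3), its contribution to $\Delta$ has norm at least $c_3d$, except with probability $e^{-cd}$. Here $c_3$ does not depend on $\lambda$. There are at most two other groups. By (2), each contributes at most $C\lambda d+c_3d/8$ in norm, except with probability $e^{-cd}$. Choose $\lambda$ so that $C\lambda\le c_3/8$.

Then $\Pr(\|\Delta\|<c_3d/2)\le3e^{-cd}$, and

$$|\mathbb E\Gamma(\Delta)|\le C\varepsilon^{-L}e^{-cd}+\sup_{\|x\|\ge c_3d/2}|\Gamma(x)|.$$

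By (9), the supremum is zero if $c_3d>8\rho$ and is at most $C$ if $c_3d>2\sqrt L$. For the remaining bounded values of $d$, it is absorbed in the first term. This proves (10) in the second case.

The points $N\theta'$ are 1-separated in a space of dimension at most $3L<J$. Summing (10) over $\theta'$, and using (9) for $\theta'=\theta$, gives

$$\sum_{\theta'}\big|\mathbb E\Gamma(Z(\theta)-Z(\theta'))\big|\le C(\varepsilon^{-L}+\rho^{6L})\le C\varepsilon^{-L}. \tag{11}$$

The last inequality uses $\varepsilon\le(\log N)^{-6}$.

**Step 3: the second moment.** Write $Z(\theta)=H+Z^0(\theta)$, where $Z^0$ is $\mathcal F$-measurable. By (6), on $\mathcal H$,

$$\mathbb E[Y^2\mid\mathcal F]\le CN^{-L/2}\int\Big(\sum_\theta h(t+Z^0(\theta))\Big)^2dt=CN^{-L/2}\sum_{\theta,\theta'}\Gamma\big(Z(\theta)-Z(\theta')\big).$$

The equality holds because $H$ cancels in each difference. The right side is nonnegative everywhere, so we may bound its expectation over $\mathcal H$ by its unconditional expectation. Since $|W_T|\le CT^LN^{L/2}$, inequality (11) gives

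$$\mathbb E[Y^2\,1_{\mathcal H}]\le CT^L|A|\varepsilon^{-L}.$$

By Markov's inequality, the probability that $\mathcal H$ occurs and $|Y|>c_1|A|/4$ is at most $CT^L/(|A|\varepsilon^L)$. Together with (8) and Lemma 2, this proves the lemma. □

We now prove the theorem, using the markup tariff. Write $\gamma=\gamma_m$ and let $\mathrm{DWL}$ be the mechanism's loss. The implemented surplus is the sum of the agents' payoffs and $\mathcal B$, so it is nonnegative. Hence $\mathrm{DWL}\le\mathcal S^*\le CN$ always.

**Budget balance.** Work on $\mathcal G$. Consider a grid point with $\|p-p^*\|\le CN^{-1/3}$, $Z\in[0,\ell]^L$ and $\alpha\in[k/N,2k/N]^m$, where $N^{1/4}\le k\le N\bar\alpha/2$. Lemma 3(d) gives $D\ge N\bar D/2$. Therefore $\mathcal B\ge ck-C\ell>0$, and the point is a candidate. By Proposition 2 and Lemma 3(e),

$$\mathrm{DWL}\le C(k^2/N+\|Z\|). \tag{12}$$

**A crude bound.** Take $k=\lceil N^{1/4}\rceil$ and $\alpha=(k/N)\mathbf 1$. Lemma 3(c) supplies such a grid point. Thus on $\mathcal G$ a candidate exists and $\mathrm{DWL}\le C\log N$.

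At this point's price $p$, Lemma 3(e) also gives $\mathcal S^*\ge\pi_B(p)-C\log N$. For a small constant $r>0$, let $D'$ be a demand at prices $p+r\mathbf 1$. Convexity and Lemma 3(d) give $\pi_B(p)\ge r\,\mathbf 1\cdot D'\ge cN$. Hence

$$\mathcal S^*\ge cN\quad\text{on }\mathcal G. \tag{13}$$

**A tail bound.** Let $s=tN^{-\gamma}$, where $1\le t\le t_1=N^\gamma(\log N)^{-6}$. Set

$$\varepsilon=s,\qquad k=\big\lfloor\tfrac12\min(\sqrt{Ns},\,N\bar\alpha)\big\rfloor,\qquad A=\{k/N,\dots,(2k-1)/N\}^m.$$

Then $cN^{1/3}\le k\le N\bar\alpha/2\le\sqrt N/2$. Since $m(1-\gamma)/2=L\gamma$, the quantity $x=|A|\varepsilon^L$ satisfies

$$x\ge c\min\big(t^{L+m/2},\,t^LN^{\eta m}\big)\ge c\min\big(t^{3/2},\,tN^\eta\big).$$

Apply Lemma 4 with $T=1+\max(0,\log x)$. Its failure probability is at most $CT^L/x+2N^{-3}$. The ratio $T^L/x$ is bounded both by $Cx^{-5/6}$ and by $C(\log N)^L/x$. When the lemma succeeds, (12) gives $\mathrm{DWL}\le Cs$. Therefore

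$$\Pr\big(\mathrm{DWL}>CtN^{-\gamma}\big)\le Ct^{-5/4}+\frac{C(\log N)^L}{tN^{\eta}}+2N^{-3}. \tag{14}$$

The integral of the right side over $[1,t_1]$ is bounded independently of $N$. Losses up to $Ct_1N^{-\gamma}$ thus contribute $O(N^{-\gamma})$ to the expectation.

By (14) at $t=t_1$, larger losses have probability at most $(\log N)^C(N^{-5\gamma/4}+N^{-\gamma-\eta})$. On $\mathcal G$ they are at most $C\log N$, so they contribute $o(N^{-\gamma})$. The complement of $\mathcal G$ contributes $O(N^{-2})$. Hence $\mathbb E[\mathrm{DWL}]=O(N^{-\gamma})$.

The relative inefficiency never exceeds one, so its bound follows from (13). □

### B.2 Proof of Theorem 2

Deadweight loss is measured against $\mathcal S^*$, while identity (1) measures it against $\sum_i\pi_i(p)$. We first show that at $\hat p$ these benchmarks differ by much less than $N^{-1/3}$. We then confine nearly efficient equilibria to a small set of prices and count the allocations available there.

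**Lemma 5.** *With probability $1-o(1)$, the event $\mathcal G$ occurs and $\sum_i\pi_i(\hat p)-\mathcal S^*\le CN^{-1/2}\log^2N$.*

*Proof.* Apply Lemma 4 to the split tariff with

$$k=\lceil N^{1/4}\log N\rceil,\quad A=\{0,1/N,\dots,(k-1)/N\}^{2L},\quad\varepsilon=N^{-1/2},\quad T=\log N.$$

Since $|A|\varepsilon^L\ge(\log N)^{2L}$, it succeeds with probability $1-o(1)$. By Lemma 3(e), the resulting feasible allocation has surplus at least $\sum_i\pi_i(p)-CN^{-1/2}\log^2N$. Finally, $\hat p$ minimizes $\sum_i\pi_i$. □

**Lemma 6.** *Fix $T\ge1$ and let $N^{-2/5}\le s\le1$. On the intersection of $\mathcal G_T$ with the event of Lemma 5, every $m$-markup equilibrium with loss at most $s$ satisfies*

$$\|p-p^*\|\le CT/\sqrt N,\qquad\|\alpha\|\le C\sqrt{s/N},\qquad Z\in[0,Cs]^L. \tag{15}$$

*Proof.* By (1) and Lemma 5, $\sum_i\mathcal R_i(\hat p,z_i)+\hat p\cdot Z\le2s$. All terms are nonnegative and the coordinates of $\hat p$ are bounded away from zero. This gives the bound on $Z$.

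Let side $I$ face a price $P\ne\hat p$, not necessarily in $U$, and let $\zeta\in\partial\pi_I(P)$ be its total trade. Put $e=(P-\hat p)/\|P-\hat p\|$ and $u=\min(\|P-\hat p\|,r)$, where $r$ is the radius of $V'$. Choose subgradients $\zeta_1$ and $\zeta_2$ of $\pi_I$ at $\hat p+ue/2$ and $\hat p+ue$, taking $\zeta_2=\zeta$ if the latter point is $P$. Both points lie in $V$. Then

$$
\begin{aligned}
2s\ \ge\ \sum_{i\in I}\mathcal R_i(\hat p,z_i)&=\pi_I(\hat p)-\pi_I(P)-\zeta\cdot(\hat p-P)\\
&\ge\tfrac u2\,e\cdot(\zeta-\zeta_1)\\
&\ge\tfrac u2\,e\cdot(\zeta_2-\zeta_1)\\
&\ge\tfrac u2\,(cNu-C\log N).
\end{aligned}
$$

The second line adds the subgradient inequalities at $P$ and at $\hat p+ue/2$. The third uses monotonicity, and the fourth uses (5).

It follows that $u\le C\sqrt{s/N}<r$. Thus both $p$ and $q$ lie within $C\sqrt{s/N}$ of $\hat p$. Together with Lemma 3(b), this proves (15). □

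**Lemma 7.** *Let Assumption 3 hold, fix $T\ge1$, and let $0<s\le1$. Let $A$ be a deterministic set of markups covered by $n$ balls of radius $1/N$. The probability that some $m$-markup equilibrium has $\alpha\in A$ and satisfies (15) is at most $CT^Lns^L+e^{-cN}$.*

*Proof.* The relevant pairs $(p,\alpha)$ can be divided into at most $CT^LN^{L/2}n$ cells of diameter at most $C/N$. On a given cell, each agent is unsettled with probability at most $C/N$, independently of the others. If $j$ agents are unsettled, best responses on that cell generate at most $K^j$ excess supply vectors. The expectation of $K^j$ is at most $(1+CK/N)^{CN}\le C$.

The set $\mathcal V$ of all excess supply vectors generated on these cells therefore has expected size at most $CT^LN^{L/2}n$. Moreover $\mathcal V=H+\mathcal V^0$, where the finite set $\mathcal V^0$ is determined by $\mathcal F$. By (6), on $\mathcal H$ the conditional probability that $\mathcal V$ meets $[0,Cs]^L$ is at most $CN^{-L/2}s^L|\mathcal V^0|$. Taking expectations proves the lemma. □

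To prove the theorem, take $s=c_\delta N^{-\gamma_m}$. This lies in the range of Lemma 6 for large $N$, because $0<\gamma_m\le1/3$. The markups allowed by (15) are covered by $C(Ns)^{m/2}$ balls of radius $1/N$. By Lemmas 2 and 5–7, the probability that some equilibrium loses at most $s$ is at most

$$CT^L(Ns)^{m/2}s^L+Ce^{-cT^2}+o(1)=CT^Lc_\delta^{\,L+m/2}+Ce^{-cT^2}+o(1).$$

Choose $T$ large and then $c_\delta$ small to make this less than $\delta$. The statement about expectations follows by taking $\delta=1/2$, since by (13) no trade loses at least $cN$ on $\mathcal G$. □

### B.3 Proof of Theorem 3

Work on the event $\mathcal G$ for the true types. Consider any candidate when at most one agent misreports. We show that its prices are within $C\bar\alpha$ of $\hat p$.

Replace the deviator's trade by a true best response. This gives $\zeta_F\in\partial\pi_F(p)$ and $\zeta_B\in\partial\pi_B(q)$ with $\|\zeta_F+\zeta_B-Z\|\le2R$. The candidate has no deficit, so

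$$p\cdot Z\le RN\bar\alpha\|p\|. \tag{16}$$

Choose $\hat\zeta_F\in\partial\pi_F(\hat p)$ and $\hat\zeta_B\in\partial\pi_B(\hat p)$ with sum zero. Using (16) and $\hat p\cdot Z\ge0$,

$$
\begin{aligned}
(p-\hat p)\cdot(\zeta_F-\hat\zeta_F)+(q-\hat p)\cdot(\zeta_B-\hat\zeta_B)
&=(p-\hat p)\cdot(\zeta_F+\zeta_B)+(q-p)\cdot(\zeta_B-\hat\zeta_B)\\
&\le2R\|p-\hat p\|+3RN\bar\alpha\|p\|.
\end{aligned}
$$

The second term on the left is nonnegative. Let $r$ be the radius of $V'$, and suppose $\|p-\hat p\|\ge r/2$. Then (5) and monotonicity along the segment from $\hat p$ to $p$ make the first term at least $cN\|p-\hat p\|$. Also $\|p\|\le C\|p-\hat p\|$. Since $\bar\alpha\to0$, this is impossible for large $N$. Hence $p\in V'$.

Now (16) and $Z\ge0$ give $\|Z\|\le CN\bar\alpha$. The point $\zeta_F+\zeta_B\in\mathcal Z(p,\alpha)$ therefore has norm at most $CN\bar\alpha$. By Lemma 3(a), so does every point of $\mathcal Z(\hat p,\alpha)$. Inequality (5), in the form given by Lemma 3(a), yields $\|p-\hat p\|\le C\bar\alpha$. It follows that $\|q-\hat p\|\le C\bar\alpha$ as well.

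Under truthful reporting a candidate exists on $\mathcal G$, and agent $i$ receives a best response. Its payoff is at least $\max\{0,\pi_i(\hat p)-C\bar\alpha\}$. After a misreport, either there is no trade or its payoff is at most its indirect payoff at the selected prices. That is at most $\pi_i(\hat p)+C\bar\alpha$. □

### B.4 Proof of Theorem 4

Write $\gamma=\gamma_{m-1}$, so that $(m-1)(1-\gamma)/2=L\gamma$. Let $a=M^\top(p^*\circ\bar D)$, a vector with positive coordinates. We have $\mathcal B=(M\alpha)\cdot(p\circ D)-p\cdot Z$. On $\mathcal G_T$, if $\|p-p^*\|\le CT/\sqrt N$ and $\|\alpha\|\le C/\sqrt N$, Lemma 3(d) gives

$$|\mathcal B-Na\cdot\alpha|\le C\big(T\sqrt N\|\alpha\|+\|Z\|\big). \tag{17}$$

**Part (a).** Here $\gamma>0$. Let $\varepsilon=N^{-\gamma}$ and $k=\lceil tN^{(1-\gamma)/2}\rceil$, for a constant $t\ge1$. Fix an orthonormal basis of the hyperplane $a^\perp$. Let $A$ consist of the combinations of this basis with coefficients in $\{0,1/N,\dots,(k-1)/N\}$. Then $|A|\varepsilon^L\ge t^{m-1}$, and Lemma 4 applies for large $N$. Choose the constants $T$ and then $t$ so that it succeeds with probability at least $1-\delta/2$.

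On $\mathcal G_T$, consider any $\theta\in W_T\times A$ with $Z(\theta)\in[0,\varepsilon]^L$. By Lemma 3(e), its allocation loses at most $Ct^2N^{-\gamma}$. By (17),

$$|\mathcal B|\le\beta_N:=C\big(Tk/\sqrt N+\varepsilon\big),$$

and $\beta_N\to0$.

Hold $p$ and the allocation fixed, and replace $\alpha$ by $\alpha+u\mathbf 1$. This changes the budget surplus by $u\,p\cdot D$, where $p\cdot D\ge cN$. Some choice of $u$ therefore makes the budget surplus exactly zero while moving $q$ by at most $C_3\beta_N/N$. The result is still an equilibrium unless some buyer is unsettled on $\mathrm{Ball}(q,C_3\beta_N/N)$. Call $\theta$ *fragile* in that case.

By Assumption 3, each fixed $\theta$ is fragile with probability at most $C\beta_N$. This event belongs to $\mathcal F$, because anchored agents are never unsettled within $U$. By (6), $\mathbb E[\psi_\varepsilon(Z(\theta))\mid\mathcal F]\le CN^{-L/2}$ on $\mathcal H$. Hence

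$$\mathbb E\Big[1_{\mathcal H}\sum_{\theta\text{ fragile}}\psi_\varepsilon(Z(\theta))\Big]\le CT^L\beta_N|A|=o(|A|).$$

By Markov's inequality, with probability $1-o(1)$ the fragile points contribute less than $c_1|A|/4$ to the sum in (7). When (7) also holds, some point with $Z(\theta)\in[0,\varepsilon]^L$ is not fragile. Adjusting its markups gives the required equilibrium.

**Part (b).** Take $s=c'N^{-\gamma}$ with $c'\le1$. On the event in Lemma 6, an equilibrium with loss at most $s$ satisfies (15). If also $|\mathcal B|\le b$, then (17) gives $|a\cdot\alpha|\le(b+CT)/N$.

The markups that satisfy this inequality and (15) are covered by $C(b+T)(Ns)^{(m-1)/2}$ balls of radius $1/N$. By Lemmas 2 and 5–7, the probability that such an equilibrium exists is at most

$$CT^L(b+T)(c')^{L+(m-1)/2}+Ce^{-cT^2}+o(1).$$

Choosing $T$ large and then $c'$ small makes this less than $\delta$. □
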